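# A short proof of almost sure convergence of Titterington's recursive estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Zhao (2006) studied Titterington's recursive estimator for mixtures of a full regular exponential family with fixed weights and nonsingular complete-data information. Their theorem says that, if the estimates stay in a compact subset of the parameter space, they converge almost surely to the set of stationary points of the expected log-likelihood. We give a short, self-contained proof. The key observation is that the cube of the gradient norm has absolutely summable increments, so no martingale convergence theorem, limiting differential equation or analysis of excursions is needed. The same proof covers the MAP variant when the log prior is twice continuously differentiable.

*Keywords:* Recursive estimation; Mixture model; Regular exponential family; Almost sure convergence; Stochastic approximation; Barbălat's lemma

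## 1. Introduction

Recursive estimators process each observation once and then discard it, which makes them attractive for long data streams. They are especially useful for finite mixtures and other latent variable models, where every iteration of the batch EM algorithm requires a full pass over the data (cf. Cappé and Moulines, 2009).

Titterington (1984) introduced such an estimator, which moves along the score of the newest observation, scaled by the inverse of the complete-data Fisher information. Its analysis has to allow for saddle points and nonisolated stationary points. Wang and Zhao (2006) treated mixtures of a full regular exponential family with fixed weights, assuming that the estimates stay in a compact set. They used the martingale convergence theorem to control the noise, and then appealed to a general theorem of Delyon (1996).

More direct arguments are available in the literature on stochastic gradient methods. It is easy to show that $\sum_k\gamma_ku_k^2<\infty$, where $\gamma_k$ is the step size and $u_k$ is the gradient norm at the $k$th iterate. The difficulty is to deduce that $u_k\to0$. Bertsekas and Tsitsiklis (2000) did so by studying the time intervals on which the gradient is large. Orabona (2020) shortened their proof by combining martingale convergence with a lemma on real sequences that extends results of Alber et al. (1998) and Mairal (2013). This route and its variants remain in use (cf. Liu and Yuan, 2022; Li and Milzarek, 2022; Mukherjee and Liu, 2026). The argument closest to ours is that of Bottou (1998), who assumed three derivatives and applied the quasi-martingale convergence theorem twice, first to the objective and then to $u_k^2$.

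We keep the two-step outline of Bottou's argument but look at $u_k^3$. To first order, its increments are bounded in mean by a multiple of $\gamma_ku_k^2$, which is already known to be summable. Hence $u_k^3$ converges because a series converges absolutely, and neither the quasi-martingale theorem nor the third derivative is needed. The idea of cubing comes from Tao (1997), who used it to show that a square integrable function with bounded derivative tends to zero (see also Farkas and Wegner, 2016). We are not aware of an earlier use of it in stochastic approximation. The first step of our argument is standard, as is the localization to compact sets (cf. Patel et al., 2022).

Section 2 recalls the estimator and its MAP variant. Section 3 contains the proofs, and Section 4 concludes.

## 2. Titterington's recursive estimator

Let $y_1,y_2,\ldots$ be i.i.d. observations in $\mathbb R^n$ with density $p(y|\lambda^0)$, where $\lambda^0$ belongs to an open set $\Theta\subset\mathbb R^d$. Each observation has a latent variable $z$ attached to it. The score and the complete-data Fisher information are

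$$s(y,\lambda)=\nabla_\lambda\log p(y|\lambda),\qquad I_{CF}(\lambda)=-E_\lambda\big[\nabla^2_\lambda\log p(z,y|\lambda)\big].$$

Starting from a fixed $\lambda^{(0)}\in\Theta$, both estimators follow the recursion

$$\lambda^{(k+1)}=\lambda^{(k)}+\frac1{k+1}\,A_k\,s(y_{k+1},\lambda^{(k)}).\tag{1}$$

Titterington's estimator takes

$$A_k=I_{CF}(\lambda^{(k)})^{-1}.\tag{2}$$

The MAP variant of Wang and Zhao (2006) takes

$$A_k=\Big[I_{CF}(\lambda^{(k)})+\frac1{k+1}I_{\mathrm p}(\lambda^{(k)})\Big]^{-1},\tag{3}$$

where $I_{\mathrm p}$ is the negative Hessian of the log prior density. The expected log-likelihood and its set of stationary points are

$$L(\lambda)=E_{\lambda^0}[\log p(y|\lambda)],\qquad \Lambda=\{\lambda\in\Theta:\nabla L(\lambda)=0\}.$$

We call a sample path *stable* if the recursion is defined for every $k$ and the sequence $(\lambda^{(k)})$ lies in a compact subset of $\Theta$. The compact set may depend on the path. Wang and Zhao express this hypothesis by saying that $\lambda^{(k)}$ does not tend to infinity. Their proof uses it in the sense just given, which is the sense required by Delyon's theorem.

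## 3. Convergence results

We first specify the model, and then prove the lemma on which both theorems rest.

**Definition.** For a $\sigma$-finite measure $\nu$ on $\mathbb R^n$, put $\varphi(\theta)=\log\int e^{\theta\cdot y}\nu(dy)$ and $\mathcal N=\{\theta:\varphi(\theta)<\infty\}$. If $\mathcal N$ is open, the $\nu$-densities $e^{\theta\cdot y-\varphi(\theta)}$, $\theta\in\mathcal N$, form a *full regular exponential family*. A *mixture* of this family, with fixed positive weights $\omega_1,\ldots,\omega_G$ summing to one, has density

$$p(y|\lambda)=\sum_{g=1}^G\omega_g\,e^{\theta_g\cdot y-\varphi(\theta_g)},\qquad\lambda=(\theta_1,\ldots,\theta_G)\in\Theta=\mathcal N^G.\tag{4}$$

We use the following standard facts (Brown, 1986, Chapter 2). The function $\varphi$ is smooth on $\mathcal N$, every member of the family has finite moments of all orders, and its covariance matrix is $\nabla^2\varphi(\theta)$.

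The latent variable in (4) is the component label, so $I_{CF}(\lambda)$ is block diagonal with blocks $\omega_g\nabla^2\varphi(\theta_g)$. It is singular exactly when $\nu$ is carried by an affine hyperplane, a condition that does not involve $\lambda$. Thus, if $I_{CF}$ is invertible at one point, it is continuous and positive definite throughout $\Theta$.

Below, $E_k$ denotes conditional expectation given $\mathcal F_k=\sigma(y_1,\ldots,y_k)$.

**Lemma.** *Let $F:\mathbb R^d\to\mathbb R$ be a $C^2$ function with compact support. Let $x_k\in\mathbb R^d$ and $\gamma_k\ge0$, $k\ge m$, be $\mathcal F_k$-measurable, with $\sum_kE\gamma_k^2<\infty$. Put $\Delta_k=x_{k+1}-x_k$ and $u_k=|\nabla F(x_k)|$. Suppose that, for some constants $c,C>0$,*

$$E_k|\Delta_k|^2\le C\gamma_k^2,\qquad\nabla F(x_k)\cdot E_k\Delta_k\ge c\,\gamma_ku_k^2.\tag{5}$$

*Then $u_k\to0$ a.s. on the event $\{\sum_k\gamma_k=\infty\}$.*

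**Proof.** Let $B$ bound $|F|$, $|\nabla F|$ and $\|\nabla^2F\|$. By Taylor's formula,

$$F(x_{k+1})-F(x_k)\ge\nabla F(x_k)\cdot\Delta_k-B|\Delta_k|^2.$$

Taking expectations, using (5) and summing over $k$, we get

$$c\,E\sum_k\gamma_ku_k^2\le2B+BC\sum_kE\gamma_k^2<\infty.\tag{6}$$

Next, $0\le u_k\le B$ and $|u_{k+1}-u_k|\le B|\Delta_k|$. The identity $b^3-a^3=3a^2(b-a)+(2a+b)(b-a)^2$ therefore gives

$$|u_{k+1}^3-u_k^3|\le3B\,u_k^2|\Delta_k|+3B^3|\Delta_k|^2.$$

By (5) we have $E_k|\Delta_k|\le\sqrt C\,\gamma_k$, so

$$E\sum_k|u_{k+1}^3-u_k^3|\le3B\sqrt C\,E\sum_k\gamma_ku_k^2+3B^3C\sum_kE\gamma_k^2<\infty.\tag{7}$$

The random series on the left of (6) and (7) have finite means, so both are finite a.s. By the second, $u_k$ has a limit. By the first, this limit is zero whenever $\sum_k\gamma_k=\infty$. □

**Theorem 1** (Convergence of Titterington's estimator). *Let the observations be i.i.d. from the mixture (4) with parameter $\lambda^0\in\Theta$, and let $I_{CF}(\lambda^{(0)})$ be invertible. Then, on almost every stable path of the estimator (1), (2),*

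$$\nabla L(\lambda^{(k)})\to0\qquad\text{and}\qquad\operatorname{dist}(\lambda^{(k)},\Lambda)\to0.$$

*No assumption is made on the number, isolation or type of the points of $\Lambda$.*

**Proof.** We first check that $L$ is $C^2$. Let $a_g=\log\omega_g+\theta_g\cdot y-\varphi(\theta_g)$ and $r_g=e^{a_g}/\sum_je^{a_j}\in[0,1]$. Differentiating $\log p=\log\sum_ge^{a_g}$ with respect to $\lambda$ gives

$$s=\sum_gr_g\nabla a_g,\qquad\nabla s=\sum_gr_g\big(\nabla^2a_g+\nabla a_g\nabla a_g^{\mathrm T}\big)-ss^{\mathrm T}.$$

Hence, for $\lambda$ in a compact subset of $\Theta$, each of $|\log p|$, $|s|^2$ and $\|\nabla s\|$ is at most a constant times $1+|y|^2$, which is integrable. By dominated convergence, $L$ is $C^2$ and $\nabla L(\lambda)=E_{\lambda^0}s(y,\lambda)$. Moreover, $E_{\lambda^0}|s(y,\lambda)|^2$ is bounded on compact sets.

We now localize. Choose compact sets $K_1\subset K_2\subset\cdots\subset\Theta$ such that every compact subset of $\Theta$ lies in one of them. Fix $m\ge1$. Call a time $k$ *good* if $\lambda^{(k)}$ and $A_k$ are defined, $\lambda^{(k)}\in K_m$, and the eigenvalues of the symmetric matrix $A_k$ lie in $[1/m,m]$. Let $\Omega_m$ be the event that every $k\ge m$ is good. Since $I_{CF}$ is continuous and positive definite, every stable path belongs to some $\Omega_m$. It therefore suffices to prove the conclusions a.s. on $\Omega_m$.

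Multiplying $L$ by a smooth cutoff function, we obtain a compactly supported $F\in C^2(\mathbb R^d)$ that equals $L$ near $K_m$. For $k\ge m$, put $\gamma_k=1/(k+1)$ if the times $m,\ldots,k$ are all good, and $\gamma_k=0$ otherwise. Let $x_m=\lambda^{(m)}$, or $x_m=0$ if $\lambda^{(m)}$ is undefined, and let

$$x_{k+1}=x_k+\gamma_kA_k\,s(y_{k+1},x_k),$$

where the increment is zero if $\gamma_k=0$. Whenever $\gamma_k>0$, we have $x_k=\lambda^{(k)}\in K_m$. Since $y_{k+1}$ is independent of $\mathcal F_k$,

$$E_k\Delta_k=\gamma_kA_k\nabla F(x_k),\qquad E_k|\Delta_k|^2\le m^2\gamma_k^2\sup_{\lambda\in K_m}E_{\lambda^0}|s(y,\lambda)|^2.$$

Thus (5) holds with $c=1/m$. On $\Omega_m$ we have $\sum_k\gamma_k=\infty$ and $x_k=\lambda^{(k)}$, so the Lemma gives $\nabla L(\lambda^{(k)})\to0$ a.s. on $\Omega_m$. By continuity, every cluster point of the sequence lies in $\Lambda$. As $K_m$ is compact, $\operatorname{dist}(\lambda^{(k)},\Lambda)\to0$. □

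**Remark 1.** The version of Delyon's theorem used by Wang and Zhao requires $\Lambda$ to be compact. It also requires the Kullback–Leibler divergence $L(\lambda^0)-L(\lambda)$ to tend to infinity as $\lambda$ leaves the compact subsets of $\Theta$. The proof above needs neither condition. The second one in fact fails for $G\ge2$, because $p(y|\lambda)\ge\omega_1e^{\theta_1\cdot y-\varphi(\theta_1)}$ keeps the divergence bounded when $\theta_1$ is fixed and the other components escape.

**Remark 2.** Besides stability, Wang and Zhao assume that $I_{CF}(\lambda^{(k)})^{-1}$ and the score are "$<\infty$". Read as finiteness, the first condition is our invertibility assumption and the second always holds. Read as uniform bounds, the two conditions already imply stability, so Theorem 1 then applies however the phrase "does not tend to infinity" is understood.

To see this, suppose that $s(\cdot,\lambda)$ is $\nu$-essentially bounded for one $\lambda$. Its $g$th block is $r_g\,(y-\nabla\varphi(\theta_g))$, and for each $y$ some $r_g$ is at least $1/G$. So the support $S$ of $\nu$ is compact, $\nu$ is finite and $\Theta=\mathbb R^d$. For $\delta>0$, compactness gives $c_\delta>0$ such that every ball of radius $\delta$ centred in $S$ has $\nu$-measure at least $c_\delta$.

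Let $v$ be a unit vector, $t>0$ and $h=\max_{y\in S}v\cdot y$. Comparison with the ball centred at a maximizer shows that, under $\theta=tv$, the event $\{v\cdot y<h-2\delta\}$ has probability at most $\nu(S)e^{-t\delta}/c_\delta$. Bounding the variance of $v\cdot y$ by its second moment about $h$, we get

$$v^{\mathrm T}\nabla^2\varphi(tv)\,v\le4\delta^2+(\operatorname{diam}S)^2\,\nu(S)\,e^{-t\delta}/c_\delta.$$

Since $\delta$ is arbitrary, the left side tends to zero as $t\to\infty$, uniformly in $v$. Hence $\|I_{CF}(\lambda)^{-1}\|\to\infty$ as $|\lambda|\to\infty$, and a uniform bound on $I_{CF}(\lambda^{(k)})^{-1}$ confines the estimates to a compact set.

**Theorem 2** (Convergence of the MAP estimator). *Make the assumptions of Theorem 1, and let the log prior density be twice differentiable on $\Theta$. Then the conclusions of Theorem 1 hold for the estimator (1), (3) on almost every stable path along which $I_{\mathrm p}(\lambda^{(k)})/(k+1)\to0$. If $I_{\mathrm p}$ is continuous, this limit holds on every stable path.*

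**Proof.** On such a path $A_k^{-1}-I_{CF}(\lambda^{(k)})\to0$, so the eigenvalues of $A_k$ eventually stay in a compact subset of $(0,\infty)$. The path therefore belongs to some $\Omega_m$, and the rest of the proof of Theorem 1 applies unchanged. The last assertion holds because a continuous $I_{\mathrm p}$ is bounded on compact sets. □

The limit $I_{\mathrm p}(\lambda^{(k)})/(k+1)\to0$ is also the only property of the prior used in the proof of Wang and Zhao.

## 4. Conclusion

For mixtures of a full regular exponential family with fixed weights and nonsingular complete-data information, the convergence of Titterington's estimator on stable paths follows from the two estimates (6) and (7). The same is true of its MAP variant under the condition of Theorem 2.

The proof uses the law of the observations only through $E|y|^2<\infty$. It therefore also covers i.i.d. data from a misspecified model with finite second moment, with $L$ computed under the true law. The steps $1/(k+1)$ may likewise be replaced by any deterministic $\varepsilon_k>0$ with $\sum_k\varepsilon_k=\infty$ and $\sum_k\varepsilon_k^2<\infty$. Like the original theorem, our results give no information about paths that are not stable.
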